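\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\hfill $\Box$\par\medskip}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf #1:}\ }

\begin{document}

\title{A Sharp Bound on the VC-Dimension of\\
Neural Networks with Polynomial Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the polynomial networks that have $k_i$ weights at level $i$, entering the output with degree at most $d_i$, and $k$ weights in all. Let $n_*$ be the largest $n$ with $2^n\le (n+1)\cdots(n+k)\prod_i d_i^{k_i}/k_i!$. We prove that their maximal VC-dimension lies between $n_*-O(k^2/n_*+\log 2k)$ and $n_*$. For fixed $k$ it equals $n_*$ or $n_*-1$ as soon as one of the degrees is large. Wide and deep fully connected networks attain the bound asymptotically, for every nonlinear polynomial activation function.
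\end{abstract}

\section{Introduction}\label{sec:1}

When the activation functions of a network are polynomials, each input determines a polynomial in the weights, and the VC-dimension is governed by the sign patterns of these polynomials. Goldberg and Jerrum \cite{GJ} used this to obtain a bound with leading term $2k\lg d$, where $k$ is the number of weights, $d$ is the total degree and $\lg=\log_2$. Vidyasagar and Rojas \cite{VR} observed that the weights at different levels have different degrees. Combining the results of \cite{KM} and \cite{Rojas}, they replaced $\lg d$ by a quantity $h$ that is smaller by a relative entropy. In the other direction, Sakurai \cite{Sakurai} found the worst-case order of magnitude in terms of the size, the depth and the degree of the activations. These results leave constant factors undetermined, and do not tell us whether the entropy belongs to the answer or only to the proof.

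In this paper we give upper and lower bounds that match for the class of networks of \cite{VR}, however the weights and degrees are distributed among the levels. A coarse form of the result is that the maximal VC-dimension is
\[
k\bigl(h+\lg(h+4)+O(1)\bigr).
\]
The precise form has additive error $O(k/(h+1)+\lg 2k)$, so the error per weight tends to zero as $k$ and $h$ grow. For fixed $k$ and large $h$, the error is at most one in total.

The upper bound is a short application of a known method. Most of the work lies in the lower bounds. For these we construct arrangements of hypersurfaces that have nearly as many cells as possible and waste very few of them on repeated sign patterns.

Section \ref{sec:2} collects earlier results. Sections \ref{sec:3} and \ref{sec:4} treat sign patterns, and lead to the main result, Theorem \ref{thm:main} of Section \ref{sec:5}. Fully connected networks are the subject of Section \ref{sec:6}.

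\section{Known Results}\label{sec:2}

\begin{definition}
A class of $\{0,1\}$-valued functions {\bf shatters} $n$ points if it labels them in all $2^n$ ways. Its {\bf VC-dimension} is the supremum of the sizes of the shattered sets.
\end{definition}

A {\em type} $\tau$ is a list of pairs $(k_1,d_1),\ldots,(k_l,d_l)$ of positive integers, called blocks. A real polynomial in $w=(w_1,\ldots,w_l)$, $w_i\in\R^{k_i}$, has type $\tau$ if its total degree in $w_i$ is at most $d_i$ for each $i$. Put $k=\sum k_i$, $d=\sum d_i$, and
\[
D=D(\tau)=\prod_{i=1}^l\frac{d_i^{k_i}}{k_i!},\qquad
h=\sum_{i=1}^l\frac{k_i}{k}\lg\frac{kd_i}{k_i}\ \ge 0 .
\]
Thus $D$ is the Euclidean volume of the convex hull of the permitted exponents, which is a product of simplices. The difference $\lg d-h$ is the relative entropy of $(k_i/k)$ with respect to $(d_i/d)$. In this notation, the main result of \cite{VR} reads as follows. The networks in question are described in Section \ref{sec:5}.

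\begin{theorem}[Vidyasagar and Rojas]\label{thm:VR}
If all $k_i\ge2$, a polynomial network of type $\tau$ has VC-dimension at most $2k(h+\lg(4e))$.
\end{theorem}

Two other estimates should be compared with this one. Warren's bound, in the form \cite[Theorem 8.3]{AB}, shows that $n\ge k$ shattered points satisfy
\begin{equation}\label{eq:warren}
2^n\le 2(2end/k)^k .
\end{equation}
Solving this inequality with care, as in \cite{BHLM}, removes the factor $2$, but leaves $\lg d$ in place of $h$. Basu and Rizzie \cite[Theorem 13]{BR} take the blocks into account. When all $d_i\ge2$, they bound the number of sign patterns of $n$ polynomials by $O(1)^kn^kl^{3k}\prod d_i^{k_i}$.

Our proofs use two published results. The first is the Kushnirenko--Bernstein theorem \cite{Bernstein}.

\begin{lemma}\label{lem:BK}
If $N$ polynomials in $N$ variables have all their exponents in a lattice polytope $P$, then they have at most $N!\operatorname{vol}(P)$ isolated common zeros in $(\mathbb{C}\setminus\{0\})^N$.
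\end{lemma}

The second is the greedy covering theorem of Lov\'asz \cite{Lovasz} and Stein \cite{Stein}, applied to the translates of a set.

\begin{lemma}\label{lem:LS}
For nonempty $S\subseteq\F_2^n$, the space $\F_2^n$ is a union of at most $(1+\ln|S|)\,2^n/|S|$ translates of $S$.
\end{lemma}

\section{Upper Bound on the Number of Sign Patterns}\label{sec:3}

Let $f=(f_1,\ldots,f_n)$. At a point $w$ where no $f_j$ vanishes, the {\em pattern} of $f$ is the vector in $\F_2^n$ whose $j$-th entry is $1$ exactly when $f_j(w)>0$. Let $S(f)$ be the set of all patterns of $f$. If every $f_j$ has type $\tau$, we call $S(f)$ a {\em pattern set of type $\tau$}.

Changing the signs of some $f_j$ shows that a translate of a pattern set is a pattern set of the same type. Also, a shift of the variables preserves the type. We may therefore always assume that every pattern occurs at a point with positive coordinates.

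We count patterns by the critical points of a likelihood function, following Catanese, Ho\c{s}ten, Khetan and Sturmfels \cite{CHKS}. See also \cite{BSW}, and \cite[Section 7]{GST} for the connection with the volume of the Cayley polytope.

\begin{theorem}\label{thm:count}
A pattern set of type $\tau$ has at most $D\,(n+1)\cdots(n+k)$ elements.
\end{theorem}

\pf{Proof}
Write $z_1,\ldots,z_k$ for the scalar variables. Choose $f_0=K-\sum z_a$ with $K$ so large that every pattern occurs in the open simplex $\{z>0,\ f_0>0\}$. On the part of this simplex where no $f_j$ vanishes, define a map $\Psi$ into $\R^k$ by
\[
\Psi_a(z)=-\sum_{j=0}^n\frac{z_a\,\partial_af_j(z)}{f_j(z)} .
\]
By Sard's theorem, $\Psi$ has a regular value $c$ with positive coordinates. The points of the simplex with a given pattern form a bounded open set. The function $\prod_az_a^{c_a}\prod_{j=0}^n|f_j|$ is positive on that set and zero on its boundary. So it has an interior maximum, at which $\Psi=c$.

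Each pattern thus gives its own solution, with nonzero coordinates, of the system
\[
\mu_jf_j(z)=1\quad(0\le j\le n),\qquad
c_a+\sum_{j=0}^n\mu_jz_a\partial_af_j(z)=0\quad(1\le a\le k).
\]
These solutions are isolated over $\mathbb{C}$, because the Jacobian of $\Psi$ is nonsingular there. Let $P$ be the product of simplices associated with $\tau$. The exponents of the system lie in the pyramid
\[
\{(u,v)\in\R^k\times\R^{n+1}:\ v\ge0,\ |v|\le1,\ u\in|v|P\},
\qquad |v|=\textstyle\sum_jv_j .
\]
Its volume is $\int_0^1Ds^k\,s^n/n!\;ds=D/(n!\,(n+k+1))$. Lemma \ref{lem:BK} now gives the bound $D\,(n+k)!/n!$.
\qed

\section{Realizing All Sign Patterns}\label{sec:4}

Throughout this section $n$ is fixed, and all implied constants are absolute. Put
\[
\omega(\tau)=\sum_i\lg\frac{(nd_i)^{k_i}}{k_i!}=\lg(Dn^k).
\]
By Theorem \ref{thm:count}, all $2^n$ patterns can occur only if $\omega(\tau)\ge n-2k^2/n$. We show that this condition is very nearly sufficient.

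\begin{theorem}\label{thm:all}
There are absolute constants $C_1,C_2$ such that $\F_2^n$ is a pattern set of type $\tau$ in each of the following cases.
\begin{enumerate}
\item[(i)] For some integer $Q\ge4k^2$, we have $n\ge Q^{7k}$ and $\omega(\tau)\ge n+C_1k^2/Q$.
\item[(ii)] We have $n\ge C_2k$ and $\omega(\tau)\ge n+C_2(k^2/n+\lg2k)$.
\end{enumerate}
\end{theorem}

In both cases we cover $\F_2^n$ by translates of a pattern set of a smaller type, and then glue the translates together.

\subsection{Gluing}

Say that $\tau$ {\em holds $T$ copies} of $\tau'$ if any union of $T$ pattern sets of type $\tau'$ is contained in a pattern set of type $\tau$. When this relation is iterated, the numbers of copies multiply. The next lemma is an elementary case of Viro's patchworking \cite{Viro}.

\begin{lemma}\label{lem:glue}
Split the variables as $(z,w')$ with $z\in\R^r$, and let $A\subset\mathbb{Z}_{\ge0}^r$ be finite. For $\alpha\in A$, let $f^\alpha$ be an $n$-tuple of polynomials of degree at most $b$ in each $z_a$, all of whose patterns occur with $z>0$. Put $\nu(\alpha)=\sum_a((b+1)\alpha_a^2-b\alpha_a)$ and
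\[
F=\sum_{\alpha\in A}\lambda^{-\nu(\alpha)}z^{(b+1)\alpha}
f^\alpha(\lambda^{-2\alpha_1}z_1,\ldots,\lambda^{-2\alpha_r}z_r,w').
\]
Then $S(F)\supseteq\bigcup_\alpha S(f^\alpha)$ for all large $\lambda$.
\end{lemma}

\pf{Proof}
Fix $\gamma\in A$ and substitute $z_a=\lambda^{2\gamma_a}u_a$. All terms coming from $f^\gamma$ carry the same power of $\lambda$. Relative to it, a term of $f^\alpha$ of degree $j_a$ in $z_a$ carries the exponent
\[
\sum_a\bigl(-(b+1)\delta_a^2+(2j_a-b)\delta_a\bigr)\le-\sum_a\delta_a^2,
\qquad\delta=\gamma-\alpha .
\]
So, after rescaling, $F$ tends to $u^{(b+1)\gamma}f^\gamma(u,w')$. Apply this at one point for each pattern of each $f^\gamma$.
\qed

Take $b=0$, and let $A$ consist of the origin and the unit vectors. This shows that
\begin{equation}\label{eq:free}
\text{$\tau'$ with an extra block $(\kappa,1)$ holds $\kappa+1$ copies of $\tau'$.}
\end{equation}
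Blocks of high degree can also be traded for copies, with almost no loss of volume.

\begin{lemma}\label{lem:reduce}
Let $Q\ge4k^2$ and $Q\le b\le2Q$ be integers. Form $\tau_b$ from $\tau$ by replacing each block with $d_i\ge Q^3$ by $k_i$ blocks $(1,b)$. Then the degrees of $\tau_b$ are at most $Q^3$, and $\tau$ holds $T_b$ copies of $\tau_b$, where
\[
T_b\,D(\tau_b)\ge(1-1/Q)^{2k}D(\tau)\ge D(\tau)/2 .
\]
\end{lemma}

\pf{Proof}
Apply Lemma \ref{lem:glue} to the variables of the replaced blocks. In block $i$ we may use every $\alpha\in\mathbb{Z}_{\ge0}^{k_i}$ with $(b+1)|\alpha|+bk_i\le d_i$. The number of these is at least
\[
\frac1{k_i!}\left(\frac{d_i-bk_i}{b+1}\right)^{k_i}
\ge\frac{d_i^{k_i}}{k_i!\,b^{k_i}}\,(1-1/Q)^{2k_i}.
\]
Now multiply over the replaced blocks.
\qed

\subsection{An Algebraic Construction}

The linear map in the next proof combines Hamming syndromes with a Reed--Solomon check matrix. Concatenations of this kind are familiar from covering codes; see \cite{KP}.

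\begin{lemma}\label{lem:code}
Let $\tau'$ be a type with $k$ variables, let $q\ge k$, and put
\[
R=D(\tau')\,q(q-1)\cdots(q-k+1).
\]
Let $m\ge\max(q,2)$ and $2^s\le R$ be powers of two, $s\ge0$, with $qm+2^s\le n$. Then $\F_2^n$ is a union of $2^n/(2^sm^k)$ pattern sets of type $\tau'$.
\end{lemma}

\pf{Proof}
For each block $(k_i,d_i)$ of $\tau'$, take $qd_i$ hyperplanes in general position in $\R^{k_i}$. Color them with $q$ colors, using each color $d_i$ times. Let $g_c$ be the product, over all blocks, of the affine forms of color $c$. It has type $\tau'$.

A choice of $k_i$ hyperplanes from each block, with all $k$ colors different, determines a point of $\R^k$. There are exactly $R$ such points. At a point with color set $I$, the $g_c$ with $c\in I$ vanish and form local coordinates, and the other $g_c$ are nonzero. Select $2^s$ of these points and a linear form $\ell$ taking distinct values on them. Choose thresholds $t_1<\cdots<t_{2^s-1}$ strictly between consecutive values. Our polynomials are
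\[
\ell-t_j\quad(1\le j<2^s),\qquad g_c-j\eta\quad(1\le c\le q,\ 1\le j<m),
\]
padded with the constant $1$ to make $n$ in all. Here $\eta>0$ is small. Let $S$ be their pattern set. For $v\in\F_2^n$, write $v_0$ for the coordinates belonging to $\ell$ and $v_c$ for those belonging to $g_c$.

Call a vector $(1,\ldots,1,0,\ldots,0)$ a staircase. The nonzero staircases of a given length form a basis. Hence there are $\F_2$-linear maps $\psi:\F_2^{2^s-1}\to\F_2^s$ and $\varphi:\F_2^{m-1}\to\F_m$ that restrict to bijections on the staircases. Choose distinct elements $\gamma_1,\ldots,\gamma_q$ of the field $\F_m$, and define
\[
\Phi(v)=\Bigl(\psi(v_0),\ \Bigl(\sum_{c=1}^q\gamma_c^{\,j}\varphi(v_c)\Bigr)_{j=0}^{k-1}\Bigr)\in\F_2^s\times\F_m^k .
\]
Near a selected point with color set $I$, the parts $v_c$ with $c\in I$ run independently through all $m$ staircases, while the other parts are constant. By the Vandermonde determinant, the second component of $\Phi$ then takes every value. The first component takes a different value at each selected point. Therefore $\Phi$ maps $S$ onto $\F_2^s\times\F_m^k$. It follows that $S+\ker\Phi=\F_2^n$ and $|\ker\Phi|=2^n/(2^sm^k)$.
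\qed

\pf{Proof of Theorem \ref{thm:all}(i)}
Some $d_i$ is at least $Q^3$, since otherwise $D\le n$ and $\omega(\tau)\le(k+1)\lg n<n$. Let $m$ be the power of two with $n/(2Q)<m\le n/Q$, and put $q=\lfloor n/m\rfloor-1$. Then $k\le q<2Q$. For $Q\le b\le 2Q$, set $R_b=D(\tau_b)\,q\cdots(q-k+1)$.

We have $R_{2Q}\ge2R_Q$ and $R_{b+1}\le(1+1/Q)^kR_b$. So we can choose $b$ and $s$ with
\[
2^s\le R_b\le(1+1/Q)^k2^s .
\]
Since $R_b\le(2Q^4)^k\le m$ and $q\le m$, Lemma \ref{lem:code} applies to $\tau_b$. Moreover $(q-k+1)m\ge n(1-(k+1)/Q)$. The number of pattern sets in the resulting cover is therefore
\[
\frac{2^n}{2^sm^k}\le\frac{2^{n+O(k^2/Q)}}{D(\tau_b)\,n^k}
\le T_b\,2^{\,n-\omega(\tau)+O(k^2/Q)} .
\]
This is at most $T_b$ when $C_1$ is large enough, and Lemma \ref{lem:reduce} finishes the proof.
\qed

\subsection{A Random Construction}

Let $f$ be a random $n$-tuple whose law is invariant under permutations of its entries. Let $w,w'$ be identically distributed random points, independent of each other and of $f$, at which almost surely no $f_j$ vanishes. Define
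\[
M(t)=\E\prod_{j=1}^t\sgn\bigl(f_j(w)f_j(w')\bigr),\qquad
Z=\sum_{t=0}^n\binom nt|M(t)| .
\]
Expanding $\prod_j\frac12(1+\sgn(f_j(w)f_j(w')))$ shows that the patterns at $w$ and $w'$ agree with probability at most $2^{-n}Z$. Given $f$, that probability is at least $1/|S(f)|$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:second}
|S(f)|\ge2^n/Z\quad\text{for some value of $f$.}
\end{equation}

Each $f_j$ will be a product with one factor for each block, and different blocks will be treated independently. Then $M(t)$ is the product of the corresponding quantities for the blocks, each of modulus at most $1$. We regard the variables of a block $(\kappa,\delta)$ as the lower coefficients of a monic polynomial $\pi$ of degree $\kappa$. For fixed $a$, the value $\pi(a)$ is affine in these variables. We use two models.

\begin{itemize}
\item {\em Discrete model.} Put $L=n\delta$. Color $\{1,\ldots,L\}$ uniformly at random with $n$ colors, each used $\delta$ times. The factor of $f_j$ is the product of the $\pi(a)$ with $a$ of color $j$. The random point is the polynomial $\pi$ with roots $a+\frac12$, $a\in A$, where $A$ is a uniform $\kappa$-subset of $\{1,\ldots,L\}$.
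\item {\em Continuous model, for $\delta=1$.} The factor of $f_j$ is $\pi(a_j)$. The numbers $a_1,\ldots,a_n$ and the $\kappa$ roots of the random $\pi$ are independent and uniform in $[0,1]$.
\end{itemize}

The discrete model controls all $t$ except those near $0$ and $n$. A few continuous blocks will take care of the rest. From now on we write
\[
y=n/k,\qquad p_0=e^{-y/500},
\]
and assume that $y$ exceeds a sufficiently large absolute constant.

\begin{lemma}\label{lem:disc}
Let $\tau'$ have at most $k$ variables, and use the discrete model in all its blocks. Then
\[
\sum_{p_0n\le t\le(1-p_0)n}\binom nt|M(t)|\le2^{\,n-\omega(\tau')+O(1+k^2/n)} .
\]
\end{lemma}

\pf{Proof}
Put $\theta=1-2t/n$ and $p=\min(t,n-t)/n$. We begin with a single block $(\kappa,\delta)$. Let $\xi_a=-1$ if $a$ has one of the first $t$ colors, and $\xi_a=1$ otherwise. Then $\xi$ is a uniform sign vector of length $L$ with mean $\theta$.

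Let $A,A'$ be the subsets defining the two random points, and let $b_1<\cdots<b_{2j}$ be their symmetric difference. The integers $a$ with $\pi(a)\pi'(a)<0$, where $\pi'$ is the polynomial belonging to $A'$, form the set
\[
Y=(b_1,b_2]\cup\cdots\cup(b_{2j-1},b_{2j}] .
\]
Thus $M(t)=\E\prod_{a\in Y}\xi_a$. The product of all the $\xi_a$ is constant, so
\begin{equation}\label{eq:NK}
\binom L\kappa|M(t)|\le\sum_{0\le s\le L/2}N(s)K(s),
\end{equation}
where $K(s)=|\E\,\xi_1\cdots\xi_s|$ and $N(s)=\binom L\kappa\Pr[\min(|Y|,L-|Y|)=s]$. Since $1\notin Y$, we have $N(0)=1$.

\medskip\noindent{\em The numbers $N(s)$.}
Let $0\le\lambda<1$ and $\mu=\lambda/(1-\lambda)$. A symmetric difference of size $2j$ is determined by $b_2,b_4,\ldots,b_{2j}$ together with the $j$ positive lengths $b_{2i}-b_{2i-1}$. It is equally determined by the same points and the $j$ positive lengths $b_{2i-1}-b_{2i-2}$, where $b_0=0$. The sum of $\lambda^{|Y|}+\lambda^{L-|Y|}$ over these differences is therefore at most $2\binom Lj\mu^j$. Each difference comes from at most $\binom{2j}j\binom{L-j}{\kappa-j}$ pairs $(A,A')$. Using $2\binom{2j}j\le4^j$ for $j\ge1$, and $\binom Lj\binom{L-j}{\kappa-j}=\binom L\kappa\binom\kappa j$, we get
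\begin{equation}\label{eq:gen}
\sum_sN(s)\lambda^s\le\Bigl(1+\frac{4\lambda}{1-\lambda}\Bigr)^\kappa .
\end{equation}

\noindent{\em The numbers $K(s)$.}
These are normalized Krawtchouk polynomials, up to sign. We need two estimates of a standard kind, valid for $1\le s\le L/2$:
\begin{equation}\label{eq:kraw}
K(s)\le e^{-p^2s/8},\qquad K(s)\le(5\rho)^s,\quad\text{where }\rho=\max(|\theta|,\sqrt{s/L}).
\end{equation}
For the first, fix $\xi$. Choose a random $s$-set by drawing $s$ disjoint pairs and tossing a coin to select one member of each. If some pair has opposite signs, the product has conditional mean zero. When any of the first $\lceil ps/2\rceil$ pairs is drawn, at least $pL/2$ entries of the minority sign and $L/4$ of the other sign remain. That pair therefore has opposite signs with conditional probability at least $p/4$. So $K(s)\le(1-p/4)^{ps/2}$.

For the second, $\binom LsK(s)$ is the modulus of the coefficient of $z^s$ in $\prod_a(1+\xi_az)$. On the circle $|z|=r$, this product has modulus at most $\exp(L|\theta|r+Lr^2/2)$. Take $r=s/(L\rho)$. Cauchy's inequality and $\binom Ls\ge(L/s)^s$ give $K(s)\le(e^{3/2}\rho)^s$.

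\medskip\noindent{\em One block.}
The first estimate in (\ref{eq:kraw}), with (\ref{eq:NK}) and (\ref{eq:gen}), gives
\begin{equation}\label{eq:crude}
\binom L\kappa|M(t)|\le(33/p^2)^\kappa .
\end{equation}
Now suppose $|\theta|\le1/10$, so that $p^2/8\ge1/40$. The right side of (\ref{eq:NK}) is at most
\[
\sum_{s\ge0}N(s)(5|\theta|)^s+\sum_{1\le s\le L/400}N(s)(5\sqrt{s/L})^s+\sum_{s>L/400}N(s)e^{-s/40}.
\]
By (\ref{eq:gen}), the first sum is at most $e^{40\kappa|\theta|}$. By (\ref{eq:gen}) with $\lambda=e^{-1/80}$, the third is at most $e^{-L/32000}321^\kappa$. This is at most $1/L$, because $L/\kappa\ge y$ is large.

For the second sum, (\ref{eq:gen}) gives $N(s)\lambda^s\le e^{8\kappa\lambda}-1$ when $s\ge1$ and $\lambda\le1/2$. Take $\lambda=10\sqrt{s/L}$ and put $x=80\kappa/\sqrt n$. The second sum is then at most
\[
\sum_{s\ge1}2^{-s}e^{x\sqrt s}-1\le e^{O(x+x^2)}-1 .
\]
Indeed, the series is $1+O(x)$ for $x\le1$, and for $x>1$ we use $x\sqrt s\le x^2+s/4$. Altogether,
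\begin{equation}\label{eq:fine}
\binom L\kappa|M(t)|\le\exp\bigl(40\kappa|\theta|+O(\kappa/\sqrt n+\kappa^2/n)\bigr).
\end{equation}

\noindent{\em All blocks.}
Multiply these estimates over the blocks of $\tau'$. The product $B$ of the numbers $\binom L\kappa$ is at least $2^{\omega(\tau')}e^{-2k^2/n}$. We have $k/\sqrt n\le1+k^2/n$ and
\[
\sum_t\binom nte^{40k|\theta|}\le2^{n+1}\cosh(40k/n)^n\le2^{n+1}e^{800k^2/n}.
\]
So by (\ref{eq:fine}) the terms with $|\theta|\le1/10$ contribute at most $2^{n+O(1+k^2/n)}/B$. The binomial coefficients with $|\theta|>1/10$ add up to at most $2^{n+1}e^{-n/200}$, by Hoeffding's inequality. For $p\ge p_0$ we have $(33/p^2)^k\le e^{n/200}$. So by (\ref{eq:crude}) the remaining terms contribute at most $2^{n+1}/B$.
\qed

Put $c(\kappa)=\kappa\lg(n/\kappa)$, which is increasing for $\kappa\le k$, and put $W=k^2/n=n/y^2$.

\begin{lemma}\label{lem:cont}
Use the continuous model in blocks $(\kappa_i,1)$, where $\kappa_i\le k$, $c(\kappa_i)\le W/6$ and $\sum_ic(\kappa_i)\ge W$. Then
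\[
\sum_{\min(t,n-t)<p_0n}\binom nt|M(t)|\le7 .
\]
\end{lemma}

\pf{Proof}
In a block with $\kappa$ variables, the $2\kappa$ roots of the two random polynomials cut $[0,1]$ into $2\kappa+1$ intervals. The product of the polynomials is negative on $\kappa$ of them, whose total length $X$ has the beta distribution with parameters $\kappa,\kappa+1$. The block contributes the factor $\E(1-2X)^t$ to $M(t)$. The density of $|1-2X|$ is proportional to $(1-x^2)^{\kappa-1}$ on $[0,1]$, so the beta integral gives
\[
\E|1-2X|^t=\frac1{g_\kappa(t)},\qquad g_\kappa(t)=\prod_{j=1}^\kappa\Bigl(1+\frac t{2j-1}\Bigr).
\]
Convexity of $x\mapsto\ln(1+t/x)$ gives $g_\kappa(t)\ge(1+t/\kappa)^\kappa$. We also have $g_\kappa(t)^2\ge\binom{2\kappa+t}t\ge(2\kappa/t)^t$.

Let $G(t)=\prod_ig_{\kappa_i}(t)$. Suppose $1\le t<p_0n$, and put $u=n/t$. We claim that $G(t)\ge(4u)^t$. If four blocks have $\kappa_i\ge t\sqrt u$, the second bound on $g_\kappa$ proves this. Otherwise the blocks with $v_i:=n/\kappa_i>\sqrt u$ have $\sum c(\kappa_i)\ge W/2$. For these blocks,
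\[
\lg\Bigl(1+\frac t{\kappa_i}\Bigr)=\lg\Bigl(1+\frac{v_i}u\Bigr)\ge\frac{\lg v_i}{2\sqrt u\lg u}.
\]
To see this, note that the middle expression is at least $u^{-1/2}$, which suffices when $v_i\le u^2$, and is at least $\frac12\lg v_i$ when $v_i>u^2$. Consequently
\[
\lg G(t)\ge\frac{W}{4\sqrt u\lg u}=\frac{t\sqrt u}{4y^2\lg u}\ge t\lg(4u),
\]
because $y<500\ln u$ and $u$ is large. This proves the claim.

Finally, $G$ is increasing and $\binom nt\le(eu)^t$. The sum in the lemma is therefore at most $2\sum_{t\ge0}(e/4)^t<7$.
\qed

\pf{Proof of Theorem \ref{thm:all}(ii)}
Take $Q=4k^2$. If $n\ge Q^{7k}$, part (i) applies. Otherwise $C_2k\le n<Q^{7k}$, so by taking $C_2$ large we may assume that both $y$ and $k$ are large. Put $\tau'=\tau_Q$ and $T=T_Q$ in Lemma \ref{lem:reduce}. Then
\begin{equation}\label{eq:slack}
\omega(\tau')+\lg T\ge n-1+C_2(W+\lg2k).
\end{equation}
By Theorem \ref{thm:count}, a nonempty pattern set $S$ of type $\tau'$ has $|S|\le(Q^3(n+k))^k$. So $\ln|S|=O(k^2\ln k)$, and
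\begin{equation}\label{eq:logS}
8(1+\ln|S|)\le k^3 .
\end{equation}

\noindent{\em Case 1: $T\ge2^{n/4}$.}
Use the discrete model for $\tau'$. By (\ref{eq:slack}), the terms of $Z$ covered by Lemma \ref{lem:disc} add up to at most $T/k^3$. The others add up to at most $2(e/p_0)^{p_0n}\le2^{n/8}\le T/k^3$. By (\ref{eq:second}), (\ref{eq:logS}) and Lemma \ref{lem:LS}, the space $\F_2^n$ is a union of $T$ pattern sets of type $\tau'$. Since $\tau$ holds $T$ copies of $\tau'$, we are done.

\medskip\noindent{\em Case 2: $T<2^{n/4}$.}
Now $3n/4\le\omega(\tau')\le k\lg(Q^3n)$, and so $y=O(\lg k)$. We repeatedly split linear blocks off $\tau'$, in the following way.

Suppose that the type which remains has $\omega\ge n/2$. Choose a block $(a,\delta)$ of it with $a/\delta$ smallest, and put $\kappa=\lceil a/\delta\rceil$. Set aside a block $(\kappa,1)$ and keep $(a-\kappa,\delta-1)$, or keep nothing of this block if $a=\kappa$. A polynomial that obeys the new degree restrictions also obeys the old one.

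Since $n/2\le\omega\le k\lg(en\delta/a)$, we have $\kappa\le\max(1,2en2^{-y/2})$. As $y$ and $k$ are large and $y=O(\lg k)$, this gives
\[
c(\kappa)\le W/6 .
\]
Next, $a!/(a-\kappa)!\ge(a/e)^\kappa$ and $a-\kappa\le\kappa(\delta-1)$. So the step lowers the value of $\omega$ for the remaining type by at most
\[
\kappa\lg(e^2n\delta/a)\le8c(\kappa).
\]
For the last inequality, use $\delta/a\le2/\kappa$ if $a\ge\delta$, and use $\kappa=1$, $\delta\le64k^6$ if $a<\delta$.

First split off blocks until the product of their numbers $\kappa+1$ reaches $k^3$. This takes at most $\lceil3\lg k\rceil$ steps, of which at most six have $\kappa>\sqrt k$. This first group therefore has
\[
\textstyle\sum c(\kappa)\le W+\lceil3\lg k\rceil\sqrt k\lg n\le2W .
\]
Then split off a second group, stopping when its own $\sum c(\kappa)$ reaches $W$. The total loss in $\omega$ is at most $26W\le n/4$, so the condition $\omega\ge n/2$ holds at every step.

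Use the discrete model in the blocks that remain and the continuous model in the second group. Leave the first group unused. Lemmas \ref{lem:disc} and \ref{lem:cont}, together with (\ref{eq:slack}), give $Z\le T+7\le8T$. By (\ref{eq:second}), (\ref{eq:logS}) and Lemma \ref{lem:LS}, the space $\F_2^n$ is a union of $k^3T$ pattern sets that do not involve the first group. By (\ref{eq:free}), any $k^3$ of them lie in one pattern set of type $\tau'$. Since $\tau$ holds $T$ copies of $\tau'$, the proof is complete.
\qed

\section{Sharp Bounds on the VC-Dimension}\label{sec:5}

We now turn to the networks of \cite{VR}. There are $l$ levels, and level $i$ has a vector $w_i$ of $k_i$ adjustable weights. A neuron at level $i$ computes a fixed polynomial, of degree at most $\alpha_i$ in $w_i$ and at most $\beta_i$ in the outputs of level $i-1$. Level $0$ consists of the inputs. Level $l$ has one neuron, and an input is accepted when the output of that neuron is nonnegative. We take $k_i,\alpha_i,\beta_i\ge1$ and put
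\[
d_i=\alpha_i\beta_{i+1}\cdots\beta_l .
\]
The pairs $(k_i,d_i)$ form the type $\tau$ of the network, and they determine $k$, $D$ and $h$.

Let $V$ be the largest VC-dimension of a network with the given $k_i,\alpha_i,\beta_i$. The maximum is over the number of inputs, the widths and the polynomials. Thus $V$ is the best possible bound in terms of the data of Theorem \ref{thm:VR}. Finally, define
\[
n_*=\max\{n\in\mathbb{Z}_{\ge0}:\ 2^n\le D\,(n+1)(n+2)\cdots(n+k)\}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $l$ and all $k_i,\alpha_i,\beta_i$,
\begin{equation}\label{eq:main}
n_*-C\Bigl(\frac{k^2}{n_*}+\lg2k\Bigr)\le V\le n_* .
\end{equation}
In particular,
\begin{equation}\label{eq:coarse}
k\bigl(h+\lg(h+4)-O(1)\bigr)\le V\le k\bigl(h+\lg(h+4)+2\bigr).
\end{equation}
Moreover, given $k$ and $\varepsilon>0$, for all sufficiently large $D$ we have
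\begin{equation}\label{eq:exact}
\lfloor\lg D+k\lg\lg D-\varepsilon\rfloor\le V\le n_*\le\lfloor\lg D+k\lg\lg D+\varepsilon\rfloor .
\end{equation}
\end{theorem}

\noindent{\bf Remark}
The upper bound (\ref{eq:coarse}) is always below $70\%$ of the bound in Theorem \ref{thm:VR}, and the ratio tends to $1/2$ as $h\to\infty$. The lower bound shows that the entropy correction of \cite{VR} is the right one. When $k$ and $h$ both tend to infinity, (\ref{eq:main}) also determines the term of order $k$:
\[
V=\lg D+k\lg(kh)+o(k).
\]
For a single block this reads $V=k(\lg d+\lg\lg d+\lg e+o(1))$. For fixed $k$ and large $D$, (\ref{eq:exact}) gives $V\in\{n_*-1,n_*\}$, and it determines $V$ exactly unless $\lg D+k\lg\lg D$ is within $\varepsilon$ of an integer. Only one of the degrees has to be large for this. The case $k=1$ can also be deduced from the existence of balanced Gray codes \cite{BS}. $\diamond$

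\pf{Proof of Theorem \ref{thm:main}}
We first show that $V$ is the largest $n$ for which $\F_2^n$ is a pattern set of type $\tau$.

By induction on the level, the output on a fixed input is a polynomial of type $\tau$ in the weights. If $n$ inputs are shattered, choose a weight vector for each labeling. Adding a small positive constant to the $n$ polynomials makes all their signs at these vectors strict, without changing the labels. So all $2^n$ patterns occur.

Conversely, suppose $S(f)=\F_2^n$, and take inputs $x_1,\ldots,x_n$. Let level $i<l$ output every product $\xi w^a$, where $\xi\in\{1,x_1,\ldots,x_n\}$ and $w^a$ is a monomial in $w_1,\ldots,w_i$ of degree at most $\alpha_j\beta_{j+1}\cdots\beta_i$ in each $w_j$. This is allowed. Such a product is a monomial of degree at most $\alpha_i$ in $w_i$, multiplied by at most $\beta_i$ outputs of the preceding level. For the same reason, level $l$ can compute $\sum_jx_jf_j(w)$. This network shatters the $n$ unit vectors.

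Theorem \ref{thm:count} now gives $V\le n_*$. For the lower bound in (\ref{eq:main}), put $\Delta=\lceil C'(k^2/n_*+\lg2k)\rceil$ with $C'$ a large constant. If $n_*\le2C_2k$ or $n_*\le2\Delta$, the bound follows from $V\ge0$. Otherwise $n=n_*-\Delta$ is at least $n_*/2\ge C_2k$. From $2^{n_*}\le D(n_*+k)^k$ we obtain
\[
\lg(Dn^k)\ge n_*-k\lg\Bigl(1+\frac{\Delta+k}n\Bigr)\ge n+\frac\Delta2-\frac{2k^2}n .
\]
For large $C'$, Theorem \ref{thm:all}(ii) applies and gives $V\ge n$.

For (\ref{eq:coarse}), write the product defining $n_*$ as $k!D\binom{n+k}k$. We have
\[
e^{-k}2^{kh}\le k!D\le2^{kh},\qquad
(1+y)^k\le\binom{n+k}k\le e^k(1+y)^k\quad(y=n/k).
\]
For $n=n_*$ it follows that $y-\lg(1+y)\le h+\lg e$. The left side is increasing for $y\ge1$. At $y=h+\lg(h+4)+2$ it exceeds the right side, because $\lg(h+4)\le2+0.37h$. This proves the upper bound. For $n=n_*+1$ we get $y>h-\lg e+\lg(1+y)$. Hence $1+y\ge(h+4)/6$, and then $y>h+\lg(h+4)-5$. Also $n_*\ge k$, since $k!D\ge1$ and $\binom{2k}k\ge2^k$. So the error term in (\ref{eq:main}) is $O(k)$, and the lower bound follows.

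Finally, fix $k$ and $\varepsilon$, and let $D\to\infty$. The inequality $n_*\le\lg D+k\lg(n_*+k)$ gives first $n_*\le(1+o(1))\lg D$, and then the upper bound in (\ref{eq:exact}). Let $n$ be the left side of (\ref{eq:exact}). For large $D$ we have $n\ge\lg D$, so that $\lg(Dn^k)\ge n+\varepsilon$. Fix $Q\ge4k^2$ with $C_1k^2/Q\le\varepsilon$. As soon as $n\ge Q^{7k}$, Theorem \ref{thm:all}(i) gives $V\ge n$.
\qed

\section{Fully Connected Networks}\label{sec:6}

The extremal networks just constructed are built for the purpose. The leading term of the upper bound is also attained by the usual architecture. The proof adapts the bit extraction method of \cite{BMM,BHLM}. Koiran and Sontag \cite{KS} used the iteration of a chaotic polynomial for a similar purpose in recurrent networks.

\begin{theorem}\label{thm:fc}
Fix a real polynomial $\sigma$ of degree $r\ge2$. Consider the fully connected network with $q$ inputs, $l-1$ hidden levels of $q$ neurons with activation $\sigma$, and an affine output neuron, all weights and biases being adjustable. As $\min(q,l)\to\infty$, its VC-dimension is
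\[
\bigl(\tfrac12+o(1)\bigr)\,q^2l^2\lg r .
\]
\end{theorem}

Both Theorem \ref{thm:VR} and (\ref{eq:warren}) give asymptotically twice this value.

\pf{Proof}
Here $k_i=q^2+q$ for $i<l$, $k_l=q+1$ and $d_i=r^{l-i}$. So $h\le\frac l2\lg r+\lg l$, and (\ref{eq:coarse}) gives the upper bound. For the lower bound we may assume $\sigma(0)=0$, by adjusting the biases. Implied constants may now depend on $r$.

\medskip\noindent{\em Registers.}
A register at level $t$ is an affine function of the outputs of that level. The translates $\sigma(x+j)$, $0\le j\le r$, span the polynomials of degree at most $r$. So a polynomial of degree at most $r$ in one register, or a product of two registers, can be made a register at the next level using $O(1)$ neurons. In particular, inputs can be carried along unchanged. We shall use $O(p)$ inputs and $O(p)$ such operations per level, as well as a $p\times p$ array of neurons at each hidden level. All this fits for a suitable $p=\sqrt q-O(1)$.

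\medskip\noindent{\em Storing $p^4$ numbers in a weight matrix.}
For $c=(u,v)\in\R^{2p}$, let $Ec$ be the array $(u_a+v_b)_{a,b}$, and let $\sigma$ act entrywise. The arrays $\sigma(Ec)$ span $\R^{p\times p}$. Indeed, the combination with signs $+,-,-$ of those for $c=(se_a,s'e_b)$, $(se_a,0)$, $(0,s'e_b)$ is supported at $(a,b)$. Its value there is $\sigma(s+s')-\sigma(s)-\sigma(s')$, which is not identically zero. Likewise, the functionals $Y\mapsto\sum_b\sigma'((Ec')_{ab})Y_{ab}$ span the dual space, as we see by comparing $c'=(0,se_b)$ with $c'=0$.

Choose $p^2$ vectors $c$ and $p^2$ pairs $(c',a)$ giving bases. For each of the $p^4$ resulting triples $\iota=(c,c',a)$, and each linear map $X$ on arrays, put
\[
R_\iota(X)=\sum_b\sigma\bigl(X\sigma(Ec)+Ec'\bigr)_{ab}.
\]
The map $X\mapsto(R_\iota(X))_\iota$ has an invertible derivative at $0$. So for some $\eta>0$ the numbers $\theta_\iota(X)=(R_\iota(X)-R_\iota(0))/\eta$ can be prescribed independently in $[-1,1]$.

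\medskip\noindent{\em Storing bits in a number.}
Let $T$ be the Chebyshev polynomial of degree $r$. Let $g\to\infty$ so slowly that $\rho=r^g\le\min(p,\sqrt l)$. The iterate $T^g$ maps each of $\rho$ consecutive open subintervals $I_0,\ldots,I_{\rho-1}$ of $(-1,1)$ onto $(-1,1)$. Hence $\theta$ can be chosen so that $\theta,T^g(\theta),T^{2g}(\theta),\ldots$ visit any prescribed finite sequence of these intervals. For $1\le\nu\le\lfloor\lg\rho\rfloor$, take a polynomial $P_\nu$ of degree less than $\rho$ that is positive or negative on $I_m$ according to the $\nu$-th least significant binary digit of $m$. By choosing matrices $X_t$, we can then prescribe independently the strict signs of the numbers
\begin{equation}\label{eq:bits}
P_\nu\bigl(T^{gj}(\theta_\iota(X_{i+1}))\bigr),\qquad i\ge1,\quad j\ge0,\quad i+gj+4\le l-1-\rho .
\end{equation}
The number of quadruples $(\iota,i,j,\nu)$ is
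\[
(1+o(1))\,p^4\,\frac{l^2}{2g}\,\lfloor g\lg r\rfloor=\bigl(\tfrac12+o(1)\bigr)q^2l^2\lg r .
\]
It remains to compute (\ref{eq:bits}) from an input that depends only on the quadruple.

\medskip\noindent{\em Reading.}
The input supplies $c$, $c'$, the unit vector $e_a$, the number $o=R_\iota(0)+\eta$ and the coefficients of $P_\nu$. Suppose for the moment that we also have four pulses. A pulse $s^{[m]}_t$ is a register equal to $1$ at level $t=m$ and to $0$ at all other levels, where $m$ is set by the input. Let $A_t$ be the array of neurons at level $t$. Start from $y_0=1$, with $A_0$, $u_0$, $v_0$ and $z_0$ all zero, and put
\begin{align*}
u_{t+1}&=s_t^{[i-1]}c+s_t^{[i]}c', &
A_{t+1}&=\sigma(X_tA_t+Eu_t),\\
v_{t+1}&=s_t^{[i+1]}e_a, &
y_{t+1}&=T(y_t)+\frac1\eta\sum_{a'}v_{t,a'}\Bigl(\sum_b(A_t)_{a'b}-o\Bigr),\\
z_{t+1}&=z_t+s_t^{[i+gj+3]}y_t .
\end{align*}
Then $A_t=0$ for $t\le i$, $A_{i+1}=\sigma(Ec)$, and row $a$ of $A_{i+2}$ sums to $R_\iota(X_{i+1})$. Since $T(1)=1$ and $v_t=0$ for $t\ne i+2$, we get $y_{i+3}=\theta_\iota(X_{i+1})$. From level $i+gj+4$ onward, $z_t=T^{gj}(\theta_\iota(X_{i+1}))$. The last $\rho$ hidden levels evaluate $P_\nu$ at this number by Horner's rule.

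Finally, we approximate the pulses. Let the input supply $m$ and $s_0=K^{-m}/m!$, and put $s_{t+1}=K(m-t)s_t$. Then $s_t=K^{t-m}/(m-t)!$ for $t\le m$, and $s_t=0$ afterwards. So $s_t\to s_t^{[m]}$ as $K\to\infty$. The output depends continuously on the pulse values, the numbers (\ref{eq:bits}) are nonzero, and there are finitely many inputs and labelings. One large $K$ therefore serves for all of them.
\qed

\section{Numerical Example}\label{sec:7}

The two-level example of \cite{VR} has $(k_1,d_1)=(50,3)$ and $(k_2,d_2)=(20,1)$. Thus $k=70$, $d=4$ and $h\approx1.9952$. The inequality defining $n_*$ is
\[
2^n\le3^{50}\binom{70}{20}\binom{n+70}{70}.
\]
The binary logarithm of the right side is about $422.5$ at $n=422$ and about $422.7$ at $n=423$. The resulting upper bounds on the VC-dimension are as follows.
\begin{center}
\begin{tabular}{lr}
Theorem \ref{thm:VR} & 761\\
Inequality (\ref{eq:warren}), solved exactly & 513\\
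Theorem \ref{thm:main} & 422
\end{tabular}
\end{center}
The computation in \cite{VR} lists the entries of $(d_i/d)$ in the reverse order, which would give $666$ in the first row. We have not optimized the constant in our lower bound, and we do not claim that $422$ is attained.

\section{Conclusions}\label{sec:8}

The volume of the Newton polytope determines the maximal VC-dimension of polynomial networks up to an additive error $O(k^2/n_*+\lg2k)$, and up to one unit when $k$ is fixed and the volume is large. Two questions remain. When $h$ stays bounded, the error term is comparable to $n_*$, so our results do not give the limit of $V/k$ for, say, a single block of degree two. We also do not know whether the term $\lg2k$ can be replaced by a constant.

\end{document}
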